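# Five Switches per Step: Fair Rounding of Whole Schedules in the Restless Bandit Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair policies for restless bandits are often built by imposing the budget in expectation and then rounding. Rounding each timestep separately preserves pull probabilities but discards the timing of an arm's pulls. We show that whole schedules can be rounded. Give each of $N$ arms any distribution over action sequences, with an integer number $k$ of expected pulls per step. Then some random schedule pulls exactly $k$ arms per step, each arm always follows a sequence with exactly its prescribed distribution, and at most **five** arms change sequence at any step.

For heterogeneous arms with rewards in $[0,1]$ and memory $\tau$ (a mixing parameter), a hard budget therefore costs state-agnostic policies at most $5\tau$ in total reward per step, with all pull probabilities preserved. This order is tight for time-varying arms. Five extra pulls per step also preserve hard deadlines. For arms whose reward is non-increasing in the time since their last pull, one extra pull attains Whittle's relaxation for every arm. These are existence results. A polynomial-time sampler replaces five by $4\log_2N$.

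## 1 Introduction

A restless multi-armed bandit (RMAB) models a planner who can serve only a few of many evolving arms at each step, such as patients who need adherence support. Policies that maximize reward may never serve some arms. Herlihy, Prins, Srinivasan and Dickerson [10] address this with ProbFair. It gives each two-state arm a fixed pull probability above a fairness floor, and it meets the budget by dependent rounding [18] at each step.

They leave open the extension to larger state and action spaces and to non-stationary policies. They also set aside time-indexed fairness, which requires a pull in every prescribed interval, because it couples the arms.

These questions share one obstacle. An arm's reward and deadlines depend on the pattern of its pulls, and patterns chosen separately for different arms do not fit under one hard budget. We show that the patterns can always be made to fit by interrupting only a constant number of arms per step.

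Our contributions are:

**(i)** A rounding theorem for arbitrary distributions over finite action sequences. It preserves the budget and each arm's distribution, with at most five switches per step (Theorem 4.1). For explicitly listed distributions, $4\log_2N$ switches are achievable in expected polynomial time (Theorem 4.2).

**(ii)** A bound of $5\tau$ per step on the relaxation gap for probabilistically fair, state-agnostic planning, with any state spaces, rewards in $[0,1]$ and memory $\tau$. A matching lower bound, up to a constant, holds for time-varying arms (Theorems 5.1 and 5.3).

**(iii)** Guarantees for hard deadlines and for individual arms, using a number of extra pulls that is independent of the cohort size and the horizon (Theorems 5.4 and 5.5).

For deterministic arms, our benchmark includes every policy. For stochastic arms, it includes every state-agnostic policy, and we make no claim against policies that use observed states.

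## 2 Restless Multi-Armed Bandit Model

There are $N\ge2$ arms, a finite horizon $T$, and integer budgets $k_1,\dots,k_T$. We write $[n]=\{1,\dots,n\}$.

**Plans and rewards:** A *plan* is a sequence $\omega\in\{0,1\}^T$, where $\omega(t)=1$ means a pull at step $t$. Let $r_t^i(\omega)\in[0,1]$ be the expected reward of arm $i$ at step $t$ under $\omega$. It depends only on $\omega(1),\dots,\omega(t)$. A *state-agnostic policy* is a random tuple of plans $(a^1,\dots,a^N)$, drawn without observing states.

**Memory:** Put $\varphi(0)=1$. For $s\ge1$, let $\varphi(s)$ be the largest value of $|r_t^i(\omega)-r_t^i(\omega')|$ over all $i,t$ and all plans that agree on the steps in $(t-s,t]$. The *memory* of the instance is
$$\tau=\sum_{s\ge0}\varphi(s).$$

**Transition matrices:** The main examples are finite Markov arms, possibly time-varying, rewarded according to the state reached at each step. If any two rows of each transition matrix are within total variation distance $\lambda<1$, then $\varphi(s)\le\lambda^s$ and $\tau\le1/(1-\lambda)$.

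For the arms of [10], $\lambda$ is the largest value of $P^a_{1,1}-P^a_{0,1}$. Their structural constraints also make these arms *monotone*: adding pulls never lowers any $r_t^i$.

**Objective and constraints:** We maximize $\sum_{t,i}\beta^{t-1}\mathbb E\,r_t^i(a^i)$ for a discount $\beta\in[0,1]$, and write $W=\sum_t\beta^{t-1}$. The hard budget requires $\sum_i a^i(t)\le k_t$ with probability one. Fairness takes two forms:

1. *Time-indexed:* each arm has a family of intervals, called *deadlines*, and must be pulled in each of them.
2. *Probabilistic:* the unconditional probability $\Pr[a^i(t)=1]$ must lie in a given range $[\ell_t^i,u_t^i]$.

## 3 Context, Motivation & Related Work

### 3.1 Background: The Relaxation

The *relaxation* chooses a distribution $\mu_i$ over plans for each arm. It keeps the objective and the fairness constraints, but asks only that
$$L_t:=\sum_i\Pr_{\omega\sim\mu_i}[\omega(t)=1]\le k_t\qquad\text{for every }t.$$
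Its value REL is at least the value OPT of the best fair state-agnostic policy that meets the hard budget.

If the arms are deterministic and their initial states are known, every policy is state-agnostic. REL is then the per-step form of Whittle's relaxation [20].

### 3.2 Motivation: Timing Matters

Consider arms that become good when pulled. Without a pull, a good arm stays good with probability $1/2$, and a bad arm stays bad. Pulling an arm independently with probability $1/2$ yields long-run reward $2/3$. Pulling it on alternate steps yields $3/4$. Rounding each step independently can thus lose a constant per arm.

Keeping every pattern intact also fails. If arms are pulled with pairwise coprime periods, then over a long horizon they all coincide at some step, whatever their phases. Some arms must leave their plans, and the question is how many.

### 3.3 Additional Related Work

**Relaxation gaps.** For fully heterogeneous arms under mixing assumptions, known policies lose order $\sqrt N$ in total per step, up to logarithmic factors [15, 21]. Those results use the stronger state-aware benchmark. Much smaller gaps are known for identical arms under non-degeneracy and stability conditions [9].

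For deterministic systems, Shapley–Folkman arguments leave up to $T$ arms fractional [4, 7]. The resulting per-step bounds grow with the horizon. Ours depend on neither $N$ nor $T$.

**Fairness and scheduling.** Dependent rounding preserves marginals and prescribed sums [8, 18], but not general temporal patterns. Li and Varakantham [14] study index policies with a common fairness window. For fixed individual windows, Bar-Noy and Ladner [5] obtain a logarithmic budget overhead, and exact feasibility is NP-hard [13]. For rewards that recover between pulls, efficient policies achieve a $1-O(k^{-1/2})$ fraction of the optimum [16, 17].

**Tools.** We use the Hobby–Rice theorem [11], familiar from necklace splitting [2]. Repeated halving with a geometrically damped number of cuts comes from Stromquist and Woodall [19]. Alishahi and Meunier [1] prove a related splitting theorem with one exceptional vertex per color. Our sampler uses iterated linear-algebraic rounding in the style of [3, 6, 12].

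## 4 Methodological Approach

We allow each arm to move between plans. Let $J_t^i$ be the plan that arm $i$ holds at step $t$, so that its action is $J_t^i(t)$. The arm *switches at $t$* if $J_t^i\ne J_{t+1}^i$.

**Definition.** A *$\kappa$-splicing* of $\mu_1,\dots,\mu_N$ is a collection of jointly distributed plans $(J_t^i)$ such that:

- **(S1)** $J_t^i$ has distribution $\mu_i$, for every $i$ and $t$;
- **(S2)** with probability one, $\sum_iJ_t^i(t)\in\{\lfloor L_t\rfloor,\lceil L_t\rceil\}$ for every $t$;
- **(S3)** with probability one, at most $\kappa$ arms switch at each $t$.

### 4.1 Constructing a Splicing: Topological Approach

Full proofs of all results are in Appendix A.

**Theorem 4.1.** *For all $N$ and $T$, any distributions $\mu_1,\dots,\mu_N$ on $\{0,1\}^T$ have a $5$-splicing.*

*Proof sketch.* Represent each $\mu_i$ by $2^D$ copies of plans, and pair the copies. One application of Hobby–Rice halves both the pulls and the existing switches at every step. A parity argument forces exactly one cut for each quantity being halved, so cuts cannot accumulate at one step. A step with $S$ switches is left with at most $\lfloor S/2\rfloor+3$. Starting from zero, this never exceeds five. ∎

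### 4.2 Sampling Approach

A *piece* consists of an arm, an interval of steps, and a distribution over plans. It is *open* if the distribution is not a point mass.

**Algorithm 1.** Start with one piece $(i,[T],\mu_i)$ per arm. Let $n$ be the least power of two with $n\ge\max(N,4)$. Repeat the following while $n\ge4$.

1. **Cut.** For $t=1,\dots,T-1$, consider the open pieces containing both $t$ and $t+1$. Take the four that start earliest, breaking ties by arm index, or all of them if there are fewer. Split each between $t$ and $t+1$. Both parts inherit its distribution.
2. **Round.** Look for a nonzero perturbation of the positive probabilities that preserves each piece's total mass and each step's expected number of pulls. Move along it or its negative until a probability reaches zero, choosing the direction so that the expected move is zero. Repeat until no such perturbation exists.
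3. Halve $n$.

Finally, draw one plan from each piece, and let the arm hold it on that interval.

**Theorem 4.2.** *If each $\mu_i$ is given as a list of plans with rational probabilities, Algorithm 1 samples a $(4\log_2N)$-splicing in expected polynomial time.*

*Proof sketch.* If at most $n$ open pieces contain any step, cutting shortens them to length at most $n/4$. After rounding, linear independence leaves fewer than $n/2$ at any step. ∎

## 5 Theoretical Evaluation

### 5.1 The Price of a Hard Budget

**Theorem 5.1.** *Let rewards lie in $[0,1]$ with memory $\tau$, and let $L_t\le k_t$ for all $t$. Given a $\kappa$-splicing, the policy $a^i(t)=J_t^i(t)$ meets the hard budget and has the same pull probabilities as $\mu$. At every step,*
$$\sum_i\bigl|\mathbb E\,r_t^i(a^i)-\mathbb E_{\mu_i}r_t^i\bigr|\le\kappa(\tau-1).$$
*In particular, if there are no deadlines and the relaxation is feasible, then*
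$$\mathrm{REL}-5\tau W\le\mathrm{OPT}\le\mathrm{REL}.$$

*Proof sketch.* At most $\kappa$ arms last switched exactly $s$ steps ago, and each contributes an error of at most $\varphi(s)$. ∎

The average loss per arm and step is therefore $O(\tau/N)$. No indexability, non-degeneracy, stationarity or similarity between arms is needed.

**Corollary 5.2.** *Consider Markov arms with rational data that either satisfy a fixed bound $\lambda<1$ or have two states each. Suppose there are no deadlines and the relaxation is feasible. A probabilistically fair policy that meets the hard budget and has value at least $\mathrm{REL}-(4\tau\log_2N+2)W$ can be sampled in expected time polynomial in $T$ and the input size.*

The linear dependence on memory is necessary.

**Theorem 5.3.** *For every even $m\ge2$, there is an undiscounted instance with $m^2$ time-varying three-state arms, memory $\tau\le m$ and no fairness constraints, in which $\mathrm{REL}-\mathrm{OPT}\ge10^{-10}\,mT$.*

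*Proof sketch.* Each arm must follow either a fixed random plan or its complement, and changing between them costs order $m$. With too few changes, the pull count must exceed the budget. ∎

### 5.2 Time-indexed Fairness and Individual Welfare

A switch may cause a missed deadline, and the loss in Theorem 5.1 may fall on a few arms. Extra pulls address both problems.

Say that a policy *covers* $\mu$ if, for every arm $i$ and every interval $I$,
$$\Pr[a^i\text{ has no pull in }I]\le\Pr_{\omega\sim\mu_i}[\omega\text{ has no pull in }I].$$
Such a policy meets every deadline and every probability floor that $\mu$ meets. It need not respect the ceilings $u_t^i$.

**Theorem 5.4.** *In the setting of Theorem 5.1, fix an integer $H\ge1$. Follow the $\kappa$-splicing, and also pull each arm during the $H$ steps leading up to each of its switches. This policy uses at most $k_t+\kappa H$ pulls at step $t$ and covers $\mu$. At every step, relative to $\mu$:*

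1. *its total expected reward falls by at most $\kappa(H+\tau-1)$;*
2. *each monotone arm's expected reward falls by at most $\varphi(H+1)$.*

*Proof sketch.* Every interval that spans a switch contains a pull. Over the last $H+1$ steps, an arm receives every pull of its current plan. ∎

Taking $H=1$, five extra pulls satisfy any deadlines and floors that are feasible in the relaxation, with value at least $\mathrm{REL}-5\tau W$. For the arms of [10], $5H$ extra pulls keep every patient within $\lambda^{H+1}$ of the planned expected adherence, or above it, at every step.

### 5.3 Reset Arms: One Extra Pull

An arm's *age* at step $t$ is the time since its last pull at or before $t$, or $t$ if there is none. A *reset arm* has a reward that is a non-increasing function of its age. This function may depend on $t$. In this subsection it need not lie in $[0,1]$, and no memory bound is assumed. Age-of-information scheduling over reliable channels is an example.

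**Theorem 5.5.** *If $L_t\le k_t$ for all $t$, some state-agnostic policy covers $\mu$ using at most $k_t+1$ pulls at step $t$. Under this policy, every reset arm earns at least its expected reward under $\mu_i$ at every step.*

*If $k=\min_tk_t\ge1$, another policy uses at most $k_t$ pulls. It gives every reset arm, at every step, at least a $1-1/k$ fraction of its expected gain under $\mu_i$ over never being pulled.*

*Proof sketch.* Halve as before, but place a pull at each cut. A step with $\Lambda$ pulls is left with at most $\lfloor\Lambda/2\rfloor+1$. ∎

The extra pull is necessary for covering. Sliding windows of lengths $2$, $3$ and $6$ are feasible in the relaxation with $k=1$. Under the hard budget, however, pulling the third arm at an interior step forces the first arm into both adjacent steps. The second arm then misses a window.

## 6 Conclusion and Future Work

Arbitrary randomized plans can be fitted under a hard budget with five switches per step. For state-agnostic planning with bounded rewards and bounded memory, the arms can therefore be decoupled at a total cost per step that does not grow with the cohort or the horizon.

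Two questions remain: (1) whether a constant number of switches can be achieved in polynomial time, and (2) what the best constant is.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

We use the following result.

**Hobby–Rice theorem [11].** *For integrable real functions $f_1,\dots,f_M$ on a bounded interval, there is a step function $\sigma$ with values $\pm1$ and at most $M$ sign changes such that $\int\sigma f_c=0$ for every $c$.*

**Lemma A.1.** *Let $v\in\{-1,0,1\}^{R\times M}$. There are signs $y_{j,c}\in\{\pm1\}$, for $j\in[R]$ and $0\le c\le M$, with the following properties. For every $c\in[M]$, the set $E_c=\{j:y_{j,c-1}\ne y_{j,c}\}$ has at most one element, and*
$$\Bigl|\sum_{j\notin E_c}y_{j,c}v_{j,c}\Bigr|\le\sum_{j\in E_c}|v_{j,c}|.\tag{1}$$

*Proof.* Add a row $0$ whose entries all equal $1/2$. Lay out the cells $(j,c)$ as consecutive unit intervals, row by row. Let $f_c$ equal $v_{j,c}$ on each cell $(j,c)$ of column $c$, and zero elsewhere. Take $\sigma$ from the Hobby–Rice theorem.

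If $\sigma$ had no sign change inside any cell of column $c$, then $\int\sigma f_c$ would lie in $\mathbb Z+\frac12$ and could not vanish. So each of the $M$ columns contains a sign change inside one of its cells. There are at most $M$ sign changes in all. Hence each column contains exactly one, and none lies on a cell boundary.

Let $y_{j,0}$ be the sign at the start of row $j$, and let $y_{j,c}$ be the sign at the end of cell $(j,c)$. Then $|E_c|\le1$. Since $\int\sigma f_c=0$, the left side of (1) exceeds the right side by at most $1/2$. Both sides are integers, so (1) holds. ∎

We apply the lemma to rows that represent pairs of objects. The sign $+1$ selects the first object of a pair, and $-1$ selects the second. In column $c$, some objects are *marked*, and $v_{j,c}$ is the first object's mark indicator minus the second's.

Suppose $S$ objects are marked in column $c$. Among the pairs outside $E_c$, let $n_+$ count the marked objects selected by $y_{j,c}$, and let $n_-$ count those not selected. Let $e$ be the right side of (1). Then $n_++n_-\le S-e$ and $|n_+-n_-|\le e$. Therefore
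$$n_+,\,n_-\le\lfloor S/2\rfloor.\tag{2}$$

A *track* is a sequence of plans $(J_1,\dots,J_T)$. It pulls at $t$ if $J_t(t)=1$, and it switches at $t$ if $J_t\ne J_{t+1}$. A *$q$-family* consists of $q$ tracks for each arm.

**Lemma A.2.** *Suppose a $2q$-family has $\Lambda_t$ pulls and $S_t$ switches at step $t$. Then there are two $q$-families such that:*

1. *for every arm and step, together they hold the same multiset of plans as the original family;*
2. *each has $\lfloor\Lambda_t/2\rfloor$ or $\lceil\Lambda_t/2\rceil$ pulls at $t$;*
3. *each has at most $\lfloor S_t/2\rfloor+3$ switches at $t$.*

*Proof.* Pair the tracks of each arm, and make one row per pair. In column $2t-1$, mark the tracks that pull at $t$. In column $2t$, for $t<T$, mark those that switch at $t$. Apply Lemma A.1.

For $j\notin E_{2t-1}$, set $x_{j,t}=y_{j,2t-1}$. By (1), the remaining sign, if there is one, can be chosen so that
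$$\Bigl|\sum_jx_{j,t}\,v_{j,2t-1}\Bigr|\le1.$$
Form two new tracks from pair $j$. At step $t$, the first holds the plan of the old track selected by $x_{j,t}$, and the second holds the other plan. The first tracks form one family and the second tracks form the other. This gives property 1.

The two families' pull counts at $t$ sum to $\Lambda_t$ and differ by at most one. This gives property 2.

Now fix $t<T$. At most three pairs lie in $E_{2t-1}\cup E_{2t}\cup E_{2t+1}$, and each contributes at most one switch at $t$ to each family. Every other pair satisfies
$$x_{j,t}=y_{j,2t-1}=y_{j,2t}=y_{j,2t+1}=x_{j,t+1}.$$
Each of its new tracks therefore follows one old track through steps $t$ and $t+1$, and switches only if that old track does. By (2) for column $2t$, these pairs contribute at most $\lfloor S_t/2\rfloor$ switches to each family. ∎

*Proof of the theorem.* First suppose that all probabilities are multiples of $2^{-D}$. For each arm $i$ and plan $\omega$, take $2^D\mu_i(\omega)$ tracks that always hold $\omega$. This family has $2^DL_t$ pulls at $t$ and no switches.

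Apply Lemma A.2 recursively to obtain $2^D$ families with one track per arm, and choose one uniformly. Property 1 gives (S1). Iterating property 2 gives (S2). Since $\lfloor5/2\rfloor+3=5$, property 3 gives (S3).

For general $\mu_i$, take dyadic distributions converging to them. The laws of the resulting splicings live on one finite set, so a subsequence converges. Properties (S1) and (S3) pass to the limit. So does (S2), because the distribution on $\{\lfloor L\rfloor,\lceil L\rceil\}$ with mean $L$ depends continuously on $L$. ∎

### A.2 Proof of Theorem 4.2

We show by induction that each round starts with at most $n$ open pieces containing any given step. This holds initially.

**After cutting.** Consider an open piece with interval $[s,e]$. At each $t\in[s,e-1]$, it was passed over in favor of four open pieces that started no later than $s$. These pieces contained $s$. Once such a piece is split, all later pieces of its arm start after $s$.

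There are thus $4(e-s)$ distinct other arms with an open piece at $s$. Hence $4(e-s)\le n-1$, and the piece has length at most $n/4$.

**After rounding.** For each piece that is still open, choose two plans in its support. Take their difference on the piece's interval, extended by zero to a vector in $\mathbb R^T$. These vectors are linearly independent, since a dependence would give another admissible perturbation.

The vectors of the pieces containing $t$ are supported on the at most $n/2-1$ steps within distance $n/4-1$ of $t$. So at most $n/2-1$ open pieces contain $t$, which completes the induction.

**The three properties.** After the round with $n=4$, at most one open piece contains each step. The expected pull count at $t$ is still exactly $L_t$. The final count is thus an integer plus at most one Bernoulli variable, with mean $L_t$. This gives (S2).

For fixed $i$ and $t$, the distribution attached to arm $i$'s piece containing $t$ is a martingale that starts at $\mu_i$. This gives (S1). There are at most $\log_2N$ rounds, each with at most four cuts per step. This gives (S3).

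**Running time.** There are at most $NT$ pieces. Each move removes a positive coordinate, so each round has polynomially many moves. The entries of a perturbation can be taken to be signed minors of a $0/1$ matrix. A move multiplies the common denominator of the probabilities by at most one such entry, so bit lengths stay polynomial. The required rational coins can be sampled in expected polynomial time. ∎

### A.3 Proofs of Theorem 5.1 and Corollary 5.2

*Theorem 5.1.* The budget follows from (S2), since $k_t$ is an integer. The pull probabilities follow from (S1).

Fix $t$. If arm $i$ has not switched before $t$, then $a^i$ agrees with $J_t^i$ on $[t]$. If its last switch before $t$ was at $t-s$, they agree on $(t-s,t]$. By (S3), at most $\kappa$ arms share each value of $s$. Hence, with probability one,
$$\sum_i\bigl|r_t^i(a^i)-r_t^i(J_t^i)\bigr|\le\kappa\sum_{s\ge1}\varphi(s)=\kappa(\tau-1).$$
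Take expectations and use (S1). For the last claim, apply Theorem 4.1 to an optimal solution of the relaxation. ∎

*Corollary 5.2.* We represent an arm's plans as paths in a layered graph of polynomial size, whose nodes determine each reward to within $1/N$.

- For fixed $\lambda$, choose $h=O(\log N)$ with $\lambda^h\le1/N$. A node records the step and the last $h$ actions. Its reward is computed as if all earlier actions were passive.
- For two-state arms, a node records the step and the probability of the good state, rounded after each update to a multiple of $1/(NT)$. Updates are $1$-Lipschitz, so the accumulated error is at most $1/N$.

With these rewards, the relaxation is a linear program with one unit flow per arm. Its optimal solution has true value at least $\mathrm{REL}-2W$. Decompose the flows into polynomially many paths, and apply Theorems 4.2 and 5.1. ∎

### A.4 Proof of Theorem 5.3

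**The instance.** Put $N=m^2$, $k_t=N/2$, $T_0=400N$ and $T=T_0+m$. We choose signs $h_t^i\in\{\pm1\}$ below. Given the actions, write $x_t^i=h_t^i(2a^i(t)-1)$. The budget then reads
$$\sum_ih_t^ix_t^i\le0.\tag{3}$$

Each arm has states $\{-1,0,1\}$ and earns $1$ in a nonzero state and $0$ otherwise. At step $1$ it moves to $x_1^i$. At each later step, with probability $1/m$ it is *refreshed* and moves to $x_t^i$. Otherwise it keeps its state if that state equals $x_t^i$, and moves to $0$ if not.

Here $\lambda\le1-1/m$, so $\tau\le m$. Making each $x^i$ constant, with a uniformly random sign, is feasible in the relaxation. Hence $\mathrm{REL}=NT$.

Divide time into blocks of length $m$. Call an arm–block pair within the first $T_0$ steps *dirty* if $x_u^i\ne x_{u-1}^i$ for some $u\ge2$ in the block. After such a change, the arm is in state $0$ until it is refreshed. Its expected loss in the next block is therefore at least
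$$m(1-1/m)^{2m}\ge m/16.$$

**Choosing the signs.** Let $s=\lfloor N/10^6\rfloor$. We claim that independent uniform signs have both of the following properties with positive probability.

**(a)** For every $\xi\in\{\pm1\}^N$, at least $20N$ steps $t\le T_0$ satisfy $\sum_ih_t^i\xi_i\ge m/2$.

**(b)** Take any $Z\subseteq[T_0]$ and at most $s$ arm–interval pairs $(i,I)$, where intervals of the same arm are disjoint. Then
$$\sum_{(i,I)}\Bigl|\sum_{t\in I\cap Z}h_t^i\Bigr|\le2Nm.$$

For (a), fix $\xi$. Each sum has second moment $N$ and fourth moment at most $3N^2$. By Paley–Zygmund and symmetry, each step qualifies with probability at least $3/32$. Hoeffding's inequality and a union bound over $\xi$ show that (a) fails with probability at most $2^Ne^{-1.5N}<1/2$.

For (b), we may assume $s\ge1$. Fix $Z$ and a set of $s$ arms. For each of these arms, run the walk with increments $h_t^i$, $t\in Z$. Record a *crossing* whenever the walk has moved by $m$ since its previous crossing, or since its start. An interval containing $j$ crossings has displacement at most $(j+2)m$. So if there are fewer than $N$ crossings in all, every sum in (b) on these arms is at most $(N+2s)m\le2Nm$.

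To bound the chance of $N$ crossings, read the walks one after another, and guess the directions of the first $N$ crossings. For a fixed guess, multiply each increment by the guessed direction of the next crossing, and stop at the $N$th crossing. This is a martingale with at most $sT_0$ unit increments.

If the guess is correct, the martingale reaches at least $Nm-sm\ge Nm/2$, because each walk has at most one unfinished crossing. By Azuma's inequality, this has probability at most
$$\exp\Bigl(-\frac{N^2m^2}{8sT_0}\Bigr)\le e^{-312N}.$$
There are at most $2^{402N}$ choices of $Z$, the arms and the guess. So (b) also fails with probability less than $1/2$. Fix signs satisfying (a) and (b).

**The loss.** Suppose that some action table satisfies (3) and has at most $s$ dirty pairs. Put $\xi_i=x_1^i$, and let $Z$ be the set of steps given by (a).

On each maximal run of blocks that are not dirty, $x^i$ is constant. If this constant is $-\xi_i$, the run is immediately preceded by a dirty block. So the positions $(i,t)$ with $t\le T_0$ and $x_t^i\ne\xi_i$ consist of at most $s$ intervals, together with at most $sm$ positions in dirty blocks. By (a) and (b),
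$$\sum_{t\in Z}\sum_ih_t^ix_t^i\ge10Nm-2(2Nm+sm)>0.$$
This contradicts (3).

Every feasible table therefore has more than $N/10^6$ dirty pairs, and loses at least $Nm/(16\cdot10^6)$. Since $T\le401N$, the loss is at least $10^{-10}mT$. The same bound holds for random tables by averaging. ∎

### A.5 Proof of Theorem 5.4

The policy sets $a^i(t)=1$ if arm $i$ switches at some $u\in[t,t+H-1]$, and $a^i(t)=J_t^i(t)$ otherwise. By (S3), the first case applies to at most $\kappa H$ arms at each step. This gives the bound on pulls.

**Covering.** Suppose arm $i$ has no pull in $[s,e]$. Then it does not switch at any of $s,\dots,e-1$, so the plan $J_e^i$ has no pull in $[s,e]$. Now apply (S1).

**Total reward.** The arms in the first case at step $t$ contribute an error of at most $\kappa H$. Every other arm has followed $J_t^i$ exactly since its last switch, or since the start. The argument of A.3 bounds their total error by $\kappa(\tau-1)$.

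**Monotone arms.** Let $t'$ be a step in $[t-H,t]$. If arm $i$ switches somewhere in $[t',t-1]$, then $a^i(t')=1$. Otherwise $J_{t'}^i=J_t^i$. In both cases, $a^i(t')\ge J_t^i(t')$.

Lower $a^i$ so that it agrees with $J_t^i$ on these steps. This cannot increase the reward, so
$$r_t^i(a^i)\ge r_t^i(J_t^i)-\varphi(H+1).$$
Take expectations and use (S1). ∎

### A.6 Proof of Theorem 5.5

Suppose we have $2q$ plans per arm, with at most $2qk_t+1$ pulls in all at step $t$. Pair the plans of each arm. In column $t$, mark the plans that pull at $t$, and apply Lemma A.1.

Form two new plans from pair $j$. If $j\in E_t$, both pull at $t$. Otherwise the first copies the old plan selected by $y_{j,t}$, and the second copies the other. This gives two collections with $q$ plans per arm. By (2), the number of pulls at $t$ in each collection is at most
$$\lfloor(2qk_t+1)/2\rfloor+1=qk_t+1.$$

Fix an interval $I$. If $j\in E_t$ for some $t\in I$, both new plans pull in $I$. Otherwise $y_{j,t}$ is constant on $I$, so the two new plans agree on $I$ with the two old ones, in some order. Hence the number of an arm's plans that miss $I$, counted over both collections, does not increase.

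For dyadic $\mu$, start with $2^D$ plans per arm representing $\mu$. Recurse down to $q=1$, and choose one of the resulting schedules uniformly. This policy covers $\mu$ with at most $k_t+1$ pulls.

For general $\mu$, round all probabilities down to multiples of $2^{-D}$, and give the remaining mass to the plan that never pulls. This does not increase any $L_t$. Take a subsequential limit of the resulting policies as $D\to\infty$. The covering inequalities and the bound on pulls pass to the limit.

For $1\le s\le t$, the age at $t$ is at least $s$ exactly when $(t-s,t]$ contains no pull. Covering thus makes each age stochastically no larger than under $\mu_i$. This proves the claim for reset arms.

Finally, mix each $\mu_i$ with the plan that never pulls, giving that plan weight $1/k$. The expected pull count becomes at most $(1-1/k)k_t\le k_t-1$. Each arm's gain over never being pulled is multiplied by $1-1/k$. Apply the first part with budgets $k_t-1$. ∎
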